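# The Probing Cost of Exact Interference Alignment and the High-SINR Stability Region of Large TDD Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interference alignment (IA) in a time-division duplex (TDD) network is usually analyzed under one fixed method of acquiring channel state information (CSI). This paper determines, to leading order, the smallest probing cost over all methods. Consider $L$ pairs with $N_t$ transmit antennas, $N_r$ receive antennas and $d$ streams each, with continuous fading and linear filters without symbol extensions. Let $n=Ld\le N_t+N_r-d$. We prove that driving the interference leakage to zero takes at least

$$\frac{L\,(n-N_t)^+(n-N_r)^+}{\max(N_t,N_r)}-O(nL^{9/10})$$

pilot symbols. The bound is uniform in $d$. It allows adaptive uplink and downlink pilots, free cooperation among all nodes, and selection of the $L$ pairs from any finite population. When $N_t\ge N_r$ are multiples of $d$, a three-phase scheme with noiseless pilots, unlimited backhaul and no feedback attains the leading term to within $5n$ symbols. For such networks, with $N_t/d$ large and slots of length at least proportional to $N_t^2/d$, we obtain the queueing stability region at high SINR thresholds to within a factor $1\pm o(1)$. A centralized Max-Weight policy achieves it, so decentralized and mixed policies give no first-order gain in this regime.

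## I. Introduction

IA lets an interference network carry more streams than one link can [2]. With spatial filters alone, a symmetric network supports up to $N_t+N_r-d$ streams [3]–[5], whereas one-sided zero forcing (ZF) supports $\max(N_t,N_r)$. The additional streams require CSI, and the symbols spent on CSI carry no data.

This overhead has been studied for many particular schemes. El Ayach, Lozano and Heath [6] optimize training and analog feedback of the full channel matrices. Gomadam, Cadambe and Jafar [7] use reciprocity to update the filters iteratively, and Shi, Berry and Honig [8] implement such updates with precoded pilots sent in both directions. Other works reduce the amount of CSI that is reported or shared [9]–[11]. We are not aware of a published lower bound on the training length of IA that covers all adaptive protocols.

On the queueing side, Max-Weight scheduling [12] has been combined with probing costs in [13], [14]. Deghel, Assaad, Debbah and Ephremides [1] brought this approach to IA. They charge a fixed fraction of the slot for each scheduled pair, derive the stability region of a centralized scheduler, and compare IA with time sharing under singular value decomposition precoding (TDMA-SVD). They leave decentralized and mixed policies open. In their scheme the channel matrices are estimated in full, which takes $LN_r$ uplink symbols. Their region is therefore the region of one probing method, and a better method could change the comparison.

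In this paper the probing method is part of the policy. Our results are stated in terms of

$$c(L)=\frac{L\,(n-N_t)^+(n-N_r)^+}{\max(N_t,N_r)},\qquad n=Ld. \tag{1}$$

Theorem 1 aligns any feasible number $L$ of pairs with $c(L)+5n$ noiseless pilots, provided that $d$ divides the antenna numbers. Theorem 2, the main result, shows that no protocol can make the leakage vanish with fewer than $c(L)-O(nL^{9/10})$ pilots. The two bounds have ratio tending to one when $L\to\infty$ and $n/\max(N_t,N_r)$ stays bounded away from one. With $M$ antennas at every node, the cost is then a fraction $(n/M-1)^2+o(1)$ of the cost of full estimation. Full estimation is thus asymptotically optimal only at the feasibility limit. Theorem 3 turns these bounds into a stability region.

The order of limits matters. The leakage tends to zero for a fixed network, as in a degrees-of-freedom analysis, and only then does the network grow. We make no claim for a fixed leakage in a growing network. We also do not address the computational cost of solving the alignment equations.

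Several ingredients come from earlier work. Shrinking the channel to be learned by nulling some links locally is in the spirit of [10], [11]. The feasibility argument in Theorem 1 is the link-assignment argument of [5]. Treating pilots as matrix–vector queries to a Gaussian matrix, whose unqueried part stays Gaussian, is standard in query complexity [15], [16]. The new step is Proposition 1, which shows that a large family of alignment solutions cannot fit in a small subspace.

Section II gives the model, and Section III derives the probing cost. Section IV contains the stability analysis. Section V evaluates the scheme numerically, and Section VI concludes.

*Notation:* The superscript $\mathsf T$ is the transpose, $x^+=\max(x,0)$, and $\mathbf 1_{\mathcal L}$ is the indicator vector of $\mathcal L$. For a matrix $V$ and a subspace $X$, $\operatorname{rank}(V\bmod X)$ is the dimension of $(\operatorname{range}V+X)/X$. Dimensions are complex, and constants in $O(\cdot)$ are absolute. We use the standard facts on constructible sets and dimensions of fibers [17].

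## II. System Model

### A. Interference Alignment Technique

There are $N$ transmitter–receiver pairs. The channel from transmitter $i$ to receiver $k$ is $H_{ki}\in\mathbb C^{N_r\times N_t}$. These blocks form an $NN_r\times NN_t$ matrix $H$, whose $k$th block row is $H_k$. The matrix $H$ is constant over a slot of $T$ symbols and i.i.d. across slots. We assume only that it has a density. This includes Rayleigh fading with arbitrary positive path loss coefficients.

Pair $k$ uses a precoder $V_k\in\mathbb C^{N_t\times d}$ and a combiner $U_k\in\mathbb C^{N_r\times d}$, both with orthonormal columns. For a set $\mathcal L$ of $L$ pairs, define

$$\operatorname{leak}(\mathcal L)=\sum_{k,i\in\mathcal L,\ k\ne i}\|U_k^{\mathsf T}H_{ki}V_i\|_F^2 .$$

The set is *aligned* if its leakage is zero. Let $U$ and $V$ be the block-diagonal matrices with $n=Ld$ columns formed by its filters, with zero rows for the other pairs. Let $\mathcal D$ be the space of $n\times n$ block-diagonal matrices with $d\times d$ blocks, so that $\dim\mathcal D=nd$. Alignment means $U^{\mathsf T}HV\in\mathcal D$.

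The filter subspaces have $Ld(N_t+N_r-2d)$ parameters and impose $L(L-1)d^2$ independent linear conditions on $H$. Hence, almost surely, no set can be aligned that has more than

$$L_{\max}=\lfloor (N_t+N_r)/d\rfloor-1$$

pairs [4], [5].

### B. CSI Probing

A downlink pilot is a vector $x\in\mathbb C^{NN_t}$ and reveals $Hx$. An uplink pilot is a vector $y\in\mathbb C^{NN_r}$ and reveals $H^{\mathsf T}y$. Each pilot takes one symbol.

A *protocol* chooses each pilot and its direction as a measurable function of all earlier observations and of independent randomness. It then stops and outputs the filters and the scheduled pairs.

This definition lets all nodes share their observations for free. It includes superposed pilots, bidirectional training, and rules by which users decide for themselves whether to train. Pilots are noiseless, as in [1]. A protocol can add its own noise, so our lower bound also covers noisy pilots.

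### C. Rate Model and Impact of Training

Every scheduled transmitter uses power $P$, and the noise variance is $\sigma^2$. A scheduled pair $k$ is *served* if

$$\frac{\sigma_{\min}(U_k^{\mathsf T}H_{kk}V_k)^2}{d\sigma^2/P+\sum_{i\ne k}\|U_k^{\mathsf T}H_{ki}V_i\|_F^2}\ge\tau ,$$

where the sum is over scheduled pairs and $\sigma_{\min}$ is the smallest singular value. For $d=1$ this is the SINR rule of [1]. For $d>1$ it serves the streams of a pair together.

If the slot contains $p\le T$ pilots, a served pair receives service $B_k=dR(1-p/T)$, where $R$ is the rate of one stream. All other pairs receive $B_k=0$.

### D. Queue Dynamics, Stability and Scheduling Policy

The queues evolve as

$$q_k(t+1)=\big(q_k(t)-B_k(t)\big)^++A_k(t).$$

Arrivals are bounded, i.i.d. over slots and independent of the channels, with mean vector $\mathbf a$. A *policy* chooses the protocol of each slot from the entire past.

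The system is stable if the time average of $\mathbb E\sum_kq_k(t)$ stays bounded. The stability region $\Lambda$ is the closure of the set of vectors $\mathbf a$ that some policy stabilizes.

## III. Derivation of the Probing Cost

Throughout this section, $e=n-N_t$ and $f=n-N_r$.

### A. A Three-Phase Probing Scheme

Suppose that $N_t\ge N_r$ are multiples of $d$, that $n>N_t$, and that $L\le L_{\max}$. Then $0<f\le N_t-d$. Put

$$g=\Big\lceil \frac{Lf}{N_t-d}\Big\rceil ,\qquad\text{so that}\qquad \frac fd+1\le g\le L .$$

Split $\mathcal L$ into a set $\mathcal G$ of $g$ pairs and its complement $\mathcal F$. Let $g_k=|\mathcal G\setminus\{k\}|$.

**Algorithm 1: Three-phase probing.**

1. The transmitters in $\mathcal F$ fix their precoders and send one downlink pilot per stream. Each receiver $k$ picks a subspace of dimension $d(g_k+1)-f$ that annihilates the interference from $\mathcal F\setminus\{k\}$.
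2. Each receiver sends uplink pilots along a basis of its subspace. The transmitters share their observations. They choose the precoders of $\mathcal G$ so that each receiver has, inside its subspace, a combiner that cancels all interference.
3. The transmitters in $\mathcal G$ send one downlink pilot per stream, and each receiver computes such a combiner.

**Theorem 1.** *Let $N_t\ge N_r$ be multiples of $d$, and let $L\le L_{\max}$. Any given set of $L$ pairs can be aligned with at most $c(L)+5n$ pilots, with every $U_k^{\mathsf T}H_{kk}V_k$ almost surely invertible. Only the transmitters share observations. For $N_r>N_t$ the same holds with the roles of transmitters and receivers exchanged.*

*Proof.* If $n\le N_t$, the receivers fix their combiners and send $n$ uplink pilots. Each transmitter then nulls $n-d$ directions. Otherwise we use Algorithm 1. The subspaces in its first phase exist because $N_r-d|\mathcal F\setminus\{k\}|=d(g_k+1)-f$.

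**Step 1: Assigning the links.** The remaining links are the pairs $(k,i)$ with $i\in\mathcal G$ and $k\ne i$. We assign each link to one of its ends, so that receiver $k$ keeps $g_k-f/d$ links and each transmitter takes at most $N_t/d-1$.

To do so fractionally, give a share $f/(dg_k)\le1$ of link $(k,i)$ to its transmitter. The load of each transmitter in $\mathcal G$ is then

$$\frac fd+\frac{(L-g)f}{dg}=\frac{Lf}{dg}\le \frac{N_t}{d}-1 .$$

Integrality of network flows gives an integral assignment.

**Step 2: Solvability.** Write each unknown filter as a column of $d\times d$ blocks, with first block $I_d$. Receiver $k$ has $g_k-f/d$ free blocks within its subspace, and each transmitter has $N_t/d-1$. So every link can be given its own free block at the end to which it is assigned.

Consider the channel in which each link has a single identity block, joining that free block to the first block of the other end. The alignment equations then say that distinct free blocks vanish. They have a solution at which the Jacobian is surjective, so all nearby channels also admit solutions.

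The set of solvable channels is Zariski closed, because Grassmannians are projective. It is therefore the whole space. The filters can be chosen without using the direct channels, which gives the invertibility.

**Step 3: Counting pilots.** The three phases use $(L-g)d$, $L(gd-f)+(L-g)d$ and $gd$ pilots. The total is

$$L(gd-f)+2n-gd . \tag{2}$$

Since $f\le N_t-d$ and $n\le2N_t$,

$$gd-f\le\frac{f(e+d)}{N_t-d}+d=\frac{ef}{N_t}+\frac{fdn}{N_t(N_t-d)}+d\le\frac{ef}{N_t}+3d .$$

Thus (2) is at most $c(L)+5n$. ∎

### B. A Lower Bound for All Protocols

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $L\le L_{\max}$ and $0\le p<c(L)-CnL^{9/10}$. Then, for every $N\ge L$ and every channel density,*

$$\lim_{\epsilon\to0}\ \sup\ \mathbb P\big\{\operatorname{leak}(\mathcal L)\le\epsilon\ \text{ for some }\mathcal L\text{ with }|\mathcal L|=L\big\}=0,$$

*where the supremum is over all protocols that use at most $p$ pilots.*

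The idea is to stop the protocol shortly before it finishes. One side's filters then lie almost entirely in the span of the pilots already sent, but they still depend on an unobserved part of the channel. Varying that part produces a large family of solutions close to this span. We show that such a family forces the span to be large.

We use the parameters

$$\eta=L^{-1/10},\quad m=\lceil\eta^2n\rceil,\quad \Delta=\Big\lfloor\frac{m^2}{8n}\Big\rfloor,\quad r=\Big\lfloor\frac\Delta d\Big\rfloor-1,\quad j=\Big\lceil\frac L\eta\Big\rceil .$$

We have $e,f\le\max(N_t,N_r)$, so $c(L)\le L\min(e^+,f^+)\le nL$. By increasing $C$, we may therefore assume that

$$L\ge L_0\qquad\text{and}\qquad e,f\ge C_1\eta n \tag{3}$$

for large absolute constants $L_0$ and $C_1$. In particular, $r\ge\eta^4L/10$.

Fix $\mathcal L$. In the algebraic arguments, filters need only have full column rank. We write $z=(U,V)$. The word *generic* refers to the dense Zariski-open set of channels given by Lemma 1 below.

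**Proposition 1.** *Assume (3) and $L\le L_{\max}$. Let $H$ be generic, let $Q$ and $Q'$ be matrices with $m$ columns, and let $X\subseteq\mathbb C^{NN_t}$ be a subspace. Let $\mathcal Z$ be a constructible set of filter pairs with $\dim\mathcal Z\ge m^2-nd$. Suppose that every $z\in\mathcal Z$ satisfies:*

*(i) $U^{\mathsf T}(H+QZQ'^{\mathsf T})V\in\mathcal D$ for some $Z\in\mathbb C^{m\times m}$;*

*(ii) $\operatorname{rank}(V\bmod X)\le m$.*

*Then $\dim X\ge c(L)-O(\eta nL)$. The same holds with the two sides exchanged.*

The proposition is proved in Section III-C.

*Proof of Theorem 2.* Suppose that the conclusion fails. By absolute continuity it also fails for i.i.d. $\mathcal{CN}(0,1)$ entries, which we now assume. There are finitely many sets $\mathcal L$. So for one of them there are protocols that reach leakage $\epsilon_\nu\to0$ with probability bounded away from zero.

Pad each protocol to $p$ pilots, and append $n$ uplink pilots along the columns of $U$. Let $X^{(t)}$ and $Y^{(t)}$ be the spans of the downlink and uplink pilots among the first $t$.

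**Step 1: Passing to exact alignment.** For subspaces $X,Y$, let

$$\mathcal N(X,Y)=\{G:\ GX=0,\ G^{\mathsf T}Y=0\}.$$

Let $\Pi_t$ be the orthogonal projection onto $\mathcal N(X^{(t)},Y^{(t)})$.

Each pilot is determined by the earlier observations and the protocol's randomness, and it reveals linear functionals of $H$. By induction, given the first $t$ observations and that randomness, $H-\Pi_tH$ is known and $\Pi_tH$ is standard Gaussian on $\mathcal N(X^{(t)},Y^{(t)})$. Thus, for an independent copy $H'$ of $H$,

$$\big(X^{(t)},Y^{(t)},H\big)\ \overset{\rm law}{=}\ \big(X^{(t)},Y^{(t)},H+\Pi_t(H'-H)\big). \tag{4}$$

Identify subspaces with their orthogonal projectors. The subspaces and filters then range over compact sets, and the law of $H$ is fixed. So the joint laws have a weakly convergent subsequence.

Identity (4) passes to the limit, because $\Pi_t$ depends continuously on the projectors. The following closed conditions also pass to the limit:

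- the spans start at zero and are nested;
- each span gains at most one dimension per step;
- $\operatorname{range}U\subseteq Y^{(p+n)}$.

By the portmanteau theorem, $\mathcal L$ is exactly aligned with positive probability under the limit law.

**Step 2: Choosing a time.** The integers $\operatorname{rank}(U\bmod Y^{(t)})$ and $\operatorname{rank}(V\bmod X^{(t)})$ start at $n$. Each drops by at most one per step, and the first ends at zero. At some time their minimum therefore equals $m$.

The two cases are symmetric. So we may assume that for some fixed $t$, with positive probability, $H$ is generic and has aligned filters with

$$\operatorname{rank}(V\bmod X^{(t)})=m\le\operatorname{rank}(U\bmod Y^{(t)}). \tag{5}$$

This event depends only on $(X^{(t)},Y^{(t)},H)$. By (4), there are fixed subspaces $X,Y$ with $\dim X\le p+n$, and a translate $\mathcal A$ of $\mathcal N(X,Y)$, such that the event holds on a subset of $\mathcal A$ of positive measure.

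**Step 3: Producing a family.** Consider matrices $Q,Q'$ with $m$ columns, subject to $Q^{\mathsf T}Y=0$ and $Q'^{\mathsf T}X=0$. For filters satisfying (5), almost every such choice gives

$$\operatorname{rank}Q^{\mathsf T}U=\operatorname{rank}Q'^{\mathsf T}V=m . \tag{6}$$

By Fubini's theorem we can fix $Q,Q'$ so that a subset of $\mathcal A$ of positive measure consists of generic channels having aligned filters that satisfy (5) and (6). This subset is constructible, so it contains a nonempty Zariski-open subset of $\mathcal A$. Fix $H$ in that open set.

The matrices $H+QZQ'^{\mathsf T}$ lie in $\mathcal A$. They lie in the open set for all $Z$ in a dense open subset of $\mathbb C^{m\times m}$. Hence the set of $(z,Z)$ satisfying (i), (5) and (6) has dimension at least $m^2$.

By (6), the map $Z\mapsto (Q^{\mathsf T}U)^{\mathsf T}Z\,(Q'^{\mathsf T}V)$ is injective. So for fixed $z$ the admissible $Z$ form a set of dimension at most $\dim\mathcal D=nd$. The projection onto $z$ is therefore a family $\mathcal Z$ as in Proposition 1. It follows that

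$$p+n\ge\dim X\ge c(L)-O(\eta nL),$$

which is a contradiction when $C$ is large. ∎

### C. Families of Alignment Solutions

The proof of Proposition 1 uses three lemmas, which are proved in the appendices. Node indices range over $\mathcal L$.

Given integers $d_k',d_i''\in[0,d]$, let $U_k'$ consist of the first $d'_k$ columns of $U_k$. Let $V_i'$ consist of the first $d_i''$ columns of $V_i$. Let $U'$ and $V'$ be the corresponding block-diagonal matrices. For filter pairs $z^1,\dots,z^j$, define $\varrho(z^1,\dots,z^j)$ as the rank of the linear map

$$G\longmapsto\big((U'^{\,l})^{\mathsf T}G\,V'^{\,l}\big)_{l=1}^{j}.$$

This is the number of independent linear conditions that the $j$ filter pairs place on a channel.

**Lemma 1.** *There is a dense Zariski-open set of channels $H$ for which the following statements, and their versions with the two sides exchanged, hold.*

*(a) For any $V$ and any subspace $\mathcal R\subseteq\mathbb C^n$, let $\mathcal R_k$ consist of the vectors in $\mathcal R$ whose $k$th block is zero. Put $Y_k=\{u:\ u^{\mathsf T}H_kV\mathcal R_k=0\}$. Then*

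$$\dim Y_k\le(N_r-\dim\mathcal R+d)^++\xi_k$$

*for numbers $\xi_k\ge0$ with $d\sum_k\xi_k\le2\eta^5n^2$.*

*(b) Let $Y_k\subseteq\mathbb C^{N_r}$ and $X_i\subseteq\mathbb C^{N_t}$ be any subspaces, and let $h\ge0$. Suppose that each of $z^1,\dots,z^j$ satisfies the following three conditions:*

- *$\operatorname{range}U_k\subseteq Y_k$ for all $k$;*
- *$\sum_i\operatorname{rank}(V_i\bmod X_i)\le h$;*
- *$U^{\mathsf T}HV$ is an element of $\mathcal D$ plus a matrix of rank at most $m$.*

*Then, for every choice of the $d'_k$ and $d''_i$,*

$$\varrho(z^1,\dots,z^j)\le2Ln^2+j\Big(\sum_kd_k'\dim Y_k+d\sum_i\dim X_i+2hn+2mn+nd\Big).$$

The next lemma finds a subfamily in which every filter column is either constant or varies in many directions. For a tangent vector $\zeta$, we write $\dot U_k'(\zeta)$ and $\dot V_i'(\zeta)$ for the derivatives of $U_k'$ and $V_i'$ along $\zeta$.

**Lemma 2.** *Let $\mathcal Z$ be constructible with $\dim\mathcal Z\ge m^2-nd$. After a constant change of basis of the $d$ streams at each node, there are integers $d_k',d_i''$ and a smooth irreducible locally closed set $\mathcal Z'\subseteq\mathcal Z$ with the following properties.*

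*(a) $\dim\mathcal Z'\ge m^2/2$.*

*(b) The columns of $U$ and $V$ outside $U'$ and $V'$ are constant on $\mathcal Z'$.*

*(c) At every point of $\mathcal Z'$, and for every nonzero $w\in\mathbb C^{d_k'}$, the map $\zeta\mapsto\dot U_k'(\zeta)w$ on the tangent space has rank at least $\Delta$. The same holds for every $V_i'$.*

We call the columns of $U'$ and $V'$ *moving*. Their numbers are

$$\alpha=\sum_kd_k',\qquad\beta=\sum_id_i''.$$

One solution places $\alpha\beta$ conditions on the channel through its moving columns. The third lemma says that $j$ suitable solutions place almost $j$ times as many.

**Lemma 3.** *There are $z^1,\dots,z^j\in\mathcal Z'$ with*

$$\varrho(z^1,\dots,z^j)\ge j\big(\alpha\beta-2jn^2/r^2\big).$$

*Proof of Proposition 1.* Apply Lemma 2. The changes of basis preserve (i) and (ii).

**Step 1: The constant columns confine the moving ones.** Let $\mathcal R$ consist of the vectors $w\in\mathbb C^n$ that are supported on the constant columns of $V$ and satisfy $Q'^{\mathsf T}Vw=0$. Neither $\mathcal R$ nor the restriction of $V$ to $\mathcal R$ depends on $z\in\mathcal Z'$. Moreover, $\dim\mathcal R\ge n-\beta-m$.

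By (i), $U_k^{\mathsf T}H_kVw=0$ for every $w\in\mathcal R_k$. Lemma 1(a) therefore gives fixed subspaces $Y_k$ that contain $\operatorname{range}U_k$ throughout $\mathcal Z'$. The same argument on the other side gives fixed subspaces $X_i$ that contain $\operatorname{range}V_i$. Their dimensions satisfy

$$\dim Y_k\le(\beta-f+m+d)^++\xi_k,\qquad \dim X_i\le(\alpha-e+m+d)^++\xi_i', \tag{7}$$

where $d\sum_k\xi_k$ and $d\sum_i\xi_i'$ are at most $2\eta^5n^2$.

**Step 2: Many columns move.** Suppose that $\beta\le f-m-d$. Then $\dim Y_k\le\xi_k$ for every $k$.

By Lemma 2(c), a receiver with a moving column has $\dim Y_k\ge\Delta$. Hence $\alpha\Delta\le2\eta^5n^2$, which gives $\alpha=O(\eta n)$. By (3), $\alpha\le e-m-d$, so also $\dim X_i\le\xi_i'$ for every $i$. It follows that

$$\dim\mathcal Z'\le d\sum_k\dim Y_k+d\sum_i\dim X_i\le4\eta^5n^2 .$$

This contradicts $\dim\mathcal Z'\ge\eta^4n^2/2$.

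Thus $\beta>f-m-d$, and by symmetry $\alpha>e-m-d$. The positive parts in (7) can now be removed, which yields

$$\sum_kd_k'\dim Y_k\le\alpha(\beta-f)+O(\eta n^2), \tag{8}$$

$$d\sum_i\dim X_i\le n(\alpha-e)+O(\eta n^2). \tag{9}$$

**Step 3: Counting conditions.** Let $\tilde X_i$ be any subspaces, and $h$ any number, such that $\sum_i\operatorname{rank}(V_i\bmod\tilde X_i)\le h$ throughout $\mathcal Z'$. By (i), Lemma 1(b) applies to the points given by Lemma 3.

The quantities $L/j$, $j/r^2$, $m/n$ and $d/n$ are all $O(\eta)$. Dividing by $j$, we obtain

$$\alpha\beta\le\sum_kd_k'\dim Y_k+d\sum_i\dim\tilde X_i+2hn+O(\eta n^2).$$

By (8), this implies

$$\alpha f\le d\sum_i\dim\tilde X_i+2hn+O(\eta n^2). \tag{10}$$

First take $\tilde X_i=X_i$ and $h=0$. Then (9) and (10) give $\alpha f\le n(\alpha-e)+O(\eta n^2)$, that is,

$$\alpha N_r\ge ne-O(\eta n^2).$$

Since $\max(N_t,N_r)\ge n/2$, we conclude that

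$$\alpha\ge\frac{ne}{\max(N_t,N_r)}-O(\eta n). \tag{11}$$

**Step 4: Comparing with $X$.** We now make a second choice in (10), with $h=m/\eta$. Start from $\tilde X_i=0$. As long as some $z\in\mathcal Z'$ has $\sum_i\operatorname{rank}(V_i\bmod\tilde X_i)>h$, add $\operatorname{range}V_i$ to $\tilde X_i$ for every $i$.

Suppose that this process ends after $l$ steps, and put $s=\sum_i\dim\tilde X_i$. Then $s\ge lh$. The space $\bigoplus_i\tilde X_i$ is the sum of the ranges of $l$ matrices $V$, each of which satisfies (ii). Therefore

$$s\le\dim X+lm\le\dim X+\eta s .$$

Also $ds\le dLN_t\le n^2$, so $ds\le d\dim X+\eta n^2$. Since $hn=O(\eta n^2)$, inequality (10) becomes

$$\alpha f\le d\dim X+O(\eta n^2).$$

Inserting (11) and dividing by $d$ gives $\dim X\ge c(L)-O(\eta nL)$. ∎

## IV. Stability Analysis

### A. The Stability Region

We first translate Theorem 2 into a statement about one slot.

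**Lemma 4.** *Fix the network. As $\tau\to\infty$, the following holds with probability tending to one, uniformly over protocols and over $P$. The number $L$ of served pairs and the number $p$ of pilots satisfy*

$$L\le L_{\max}\qquad\text{and}\qquad p\ge c(L)-CnL^{9/10}.$$

*Proof.* The served set has leakage at most $\|H\|_F^2/\tau$. This is below $\tau^{-1/2}$ with probability tending to one.

For a set of more than $L_{\max}$ pairs, the minimum leakage over the compact set of filters is almost surely positive. This gives the first claim. For the second, apply Theorem 2 to each of the finitely many pairs $(L,p)$ that violate it, truncating the protocol after $p$ pilots. ∎

Let $\Lambda^\circ$ be the set of nonnegative vectors dominated by a convex combination of the points

$$dR\,\Big(1-\frac{c(|\mathcal L|)}{T}\Big)^{+}\mathbf 1_{\mathcal L},\qquad \mathcal L\subseteq\{1,\dots,N\},\quad |\mathcal L|\le L_{\max}.$$

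Consider the following centralized policy. In each slot it chooses $L\le\min(N,L_{\max})$ to maximize

$$\Big(1-\frac{c(L)+5Ld}{T}\Big)^{+}\times(\text{sum of the $L$ largest queue lengths}). \tag{12}$$

It then runs the protocol of Theorem 1 on those $L$ pairs. This is the sorted form of Max-Weight used in [1], with a different probing cost.

**Theorem 3.** *For all $\gamma\in(0,1)$ and $\delta>0$ there is $K_0$ with the following property. Let $N_t\ge N_r$ be multiples of $d$, and suppose that*

$$K=N_t/d\ge K_0,\qquad T\ge\delta KN_t .$$

*Then, for every $N$ and every channel density, and for all sufficiently large $\tau$ and $P/(\sigma^2\tau)$,*

$$(1-\gamma)\Lambda^\circ\subseteq\Lambda\subseteq(1+\gamma)\Lambda^\circ .$$

*Policy (12) stabilizes every $\mathbf a\in(1-\gamma)\Lambda^\circ$.*

*Proof.* We have $L_{\max}\le2K$, and $c(L)=0$ for $L\le K$. Every admissible set $\mathcal L$ splits into two sets of size at most $K$. Hence

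$$dR\,\mathbf 1_{\mathcal L}\in2\Lambda^\circ. \tag{13}$$

For the outer bound, condition on the past of a slot. Outside an event of vanishing probability, Lemma 4 bounds the service vector by

$$dR\Big(1-\frac{c(|\mathcal L|)}T\Big)^+\mathbf 1_{\mathcal L}+O\big(K^{-1/10}/\delta\big)\,dR\,\mathbf 1_{\mathcal L},$$

where $\mathcal L$ is the served set. Service is bounded. So by (13), the mean service vector lies in $(1+\gamma)\Lambda^\circ$ once $K$ and then $\tau$ are large. Stability requires $\mathbf a$ to be dominated by a limit of time averages of these vectors.

For the inner bound, define $\Lambda'$ as $\Lambda^\circ$, but with $c(L)+5Ld$ in place of $c(L)$. For large $K$, the argument for (13) gives $dR\,\mathbf 1_{\mathcal L}\in4\Lambda'$. Since $5Ld/T\le10/(\delta K)$, it follows that

$$\Lambda^\circ\subseteq\big(1+40/(\delta K)\big)\Lambda'.$$

By Theorem 1, every scheduled pair is served with probability tending to one as $P/(\sigma^2\tau)\to\infty$. Rule (12) maximizes the queue-weighted sum over $\Lambda'$. So for large $K$ and $P/(\sigma^2\tau)$, its mean service satisfies

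$$\mathbb E[\mathbf q\cdot\mathbf B\mid\mathbf q]\ge(1-\gamma/2)\max_{\mathbf b\in\Lambda^\circ}\mathbf q\cdot\mathbf b .$$

If $\mathbf a\in(1-\gamma)\Lambda^\circ$, the drift of $\frac12\sum_kq_k^2$ is then at most a constant minus a positive multiple of $\sum_kq_k$. Summing over slots proves stability. ∎

The region $\Lambda^\circ$ does not depend on the path loss coefficients. They affect only how large $\tau$ and $P$ must be.

### B. Comparing IA with ZF and TDMA-SVD

Let $N\ge L_{\max}$, and let $K\to\infty$ with

$$\nu=N_r/N_t\in(0,1],\qquad \vartheta=N_t^2/(dT)>0$$

fixed. By Theorem 3, the largest stable sum rate at high thresholds, divided by $RN_t$, tends to

$$\max_{1\le x\le1+\nu}\ x\big(1-\vartheta x(x-1)(x-\nu)\big), \tag{14}$$

where $x=n/N_t$. In the same units ZF achieves $1$, and TDMA-SVD achieves at most $\nu$.

The function in (14) is concave, with derivative $1-\vartheta(1-\nu)$ at $x=1$. Therefore IA gives a first-order gain over ZF if and only if

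$$T>\frac{N_t(N_t-N_r)}{d}.$$

For equal antenna numbers this holds for every fixed $\vartheta$. By contrast, IA with full estimation achieves $\max_{x\le2}x(1-\vartheta x)$ in that case. This exceeds $1$ only when $T>4N_t^2/d$.

### C. Impact of the Number of Streams

Theorem 2 is uniform in $d$, so we can also optimize the number of streams per pair.

**Corollary 1.** *Let $N_t=N_r=M$ and $N\ge2M$. Suppose that $\chi=T/M\to\infty$ with $\chi=o(M)$. For each network take $\tau$ and $P/(\sigma^2\tau)$ sufficiently large. Then the largest stable sum rate, over all policies and all values of the common stream number $d$, is*

$$2MR\Big(1-(2+o(1))\sqrt{M/T}\Big).$$

*Proof.* For achievability, take an odd $L\sim\sqrt\chi$ and $d=\lfloor2M/(L+1)\rfloor$, and use $d(L+1)/2$ antennas at each node. Theorem 1 needs at most $(L+10)M$ pilots. The relative loss from $2MR$ is at most

$$\frac1L+\frac{L+10}{\chi}+O\Big(\frac LM\Big)=\frac{2+o(1)}{\sqrt\chi}.$$

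For the converse, Lemma 4 lets us consider only slots with $n\le2ML/(L+1)$ and $p\ge c(L)-CnL^{9/10}$. Suppose that such a slot has relative loss at most $3/\sqrt\chi$. Then $L\to\infty$ and $n\sim2M$, so $p\ge(1-o(1))LM$. Its relative loss is therefore at least

$$(1-o(1))\Big(\frac1L+\frac L\chi\Big)\ge\frac{2-o(1)}{\sqrt\chi}.\qquad∎$$

## V. Numerical Results

Table I evaluates the pilot count (2) for $N_t=N_r=64$ and $d=1$. It compares this count with full estimation, and with estimation of only the $L+1-N_t$ antennas per receiver that feasibility requires. Unlike (2), these two baselines are not charged for informing the receivers of their combiners.

**Table I. Number of pilot symbols.**

| $L$ | Full estimation | Fewest receive antennas | Algorithm 1 | $c(L)$ |
|---|---|---|---|---|
| 72 | 4608 | 648 | 278 | 72 |
| 80 | 5120 | 1360 | 539 | 320 |
| 96 | 6144 | 3168 | 1775 | 1536 |
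| 112 | 7168 | 5488 | 4394 | 4032 |

The counts for Algorithm 1 are exact. The error term in Theorem 2 is too large to certify their optimality at this size.

In the large-network limit with $N_t=N_r$ and $T=4N_t^2/d$, IA with full estimation only ties with ZF. Formula (14) gives about $1.37$, attained near $x=1.6$. Optimal probing thus gains about 37% at this slot length.

## VI. Conclusion

We determined the number of pilots needed for exact spatial IA with equal stream numbers, up to an error $O(nL^{9/10})$. The lower bound holds for every adaptive protocol. When $N_t\ge N_r$ are multiples of $d$, three pilot phases and a backhaul attain it. Under the assumptions of Theorem 3, this gives the high-SINR stability region over all probing policies and shows that centralized scheduling is asymptotically optimal.

The exact pilot count for small networks remains open. So do the cases of unequal stream numbers and of a backhaul with limited capacity.

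## Appendix A: Proof of Lemma 1

Both parts use the same observation. Suppose that a bad channel must lie in a set of codimension at least $\kappa$, and that this set depends algebraically on fewer than $\kappa$ parameters. Then all bad channels lie in a proper subvariety. We remove these subvarieties for each of the finitely many choices of the integer data, and for both sides.

(a) Put $\rho_k=\dim\mathcal R_k\ge\dim\mathcal R-d$, and write $\dim Y_k=(N_r-\rho_k)^++\xi_k$.

Fix $(V,\mathcal R)$. The linear map that sends $H$ to the restrictions of $H_kV$ to $\mathcal R_k$, for all $k$, is surjective. Indeed, $V$ is injective, and different $k$ involve different rows of $H$.

Among $N_r\times\rho_k$ matrices, a rank deficiency of $\xi_k$ has codimension

$$\xi_k\big(\xi_k+|N_r-\rho_k|\big)\ge\xi_k^2 .$$

The pair $(V,\mathcal R)$ has at most $2n^2$ parameters. So for generic $H$ we always have $\sum_k\xi_k^2\le2n^2$. By the Cauchy–Schwarz inequality,

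$$d\sum_k\xi_k\le dn\sqrt{2L}=\sqrt2\,\eta^5n^2 .$$

(b) The subspaces $Y_k$ and $X_i$ have at most $2Ln^2$ parameters in total. Given them, each of the $j$ points contributes the following numbers of parameters.

- The matrix $U'$ contributes $\sum_kd_k'\dim Y_k$.
- Each $V_i$ is a matrix with columns in $X_i$ plus a matrix of rank $h_i$, where $\sum_ih_i\le h$. So $V$ contributes at most $d\sum_i\dim X_i+2hn$.
- The value of $U^{\mathsf T}HV$ contributes at most $nd+2mn$.

These data prescribe all the matrices $(U'^{\,l})^{\mathsf T}HV'^{\,l}$. They therefore confine $H$ to an affine subspace of codimension $\varrho$. For generic $H$, the rank $\varrho$ cannot exceed the number of parameters. ∎

## Appendix B: Proof of Lemma 2

Replace $\mathcal Z$ by a smooth irreducible locally closed subset of the same dimension. For each receiver we maintain a subspace $F_k\subseteq\mathbb C^d$ such that $U_kw$ is constant on $\mathcal Z$ for every $w\in F_k$. We do the same for each transmitter. Initially all these subspaces are zero.

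Consider the constructible set of pairs $(z,w)$ with $z\in\mathcal Z$ and $w\notin F_k$ for which $\zeta\mapsto\dot U_k(\zeta)w$ has rank less than $\Delta$. Suppose that its projection is dense in $\mathcal Z$. Then it has a smooth irreducible piece $\mathcal W$ with $\dim\mathcal W\ge\dim\mathcal Z$.

On $\mathcal W$, the map $(z,w)\mapsto(w,U_kw)$ has differential

$$(\zeta,\dot w)\mapsto\big(\dot w,\ \dot U_k(\zeta)w+U_k\dot w\big),$$

whose rank is less than $\Delta+d$. Hence some fiber has dimension at least $\dim\mathcal Z-\Delta-d$.

Both $w$ and $U_kw$ are constant on this fiber, so it can be viewed as a subset of $\mathcal Z$. Replace $\mathcal Z$ by a smooth irreducible piece of the fiber of full dimension, and add $w$ to $F_k$.

Repeat this operation, at receivers and transmitters, for as long as possible. There are at most $2n$ repetitions. The final dimension is therefore at least

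$$m^2-nd-2n(\Delta+d)\ge\tfrac34m^2-3nd\ge\tfrac12m^2,$$

where the last step uses $nd=\eta^{10}n^2$.

When the process stops, the rank condition holds at every node on a dense open subset, which we take as $\mathcal Z'$. Finally, choose bases in which each of the maintained subspaces is spanned by the last coordinate vectors. ∎

## Appendix C: Proof of Lemma 3

Fix a link $(k,i)$ with $d_k',d_i''>0$, allowing $k=i$. For $z\in\mathcal Z'$, define

$$E_z:\mathbb C^{N_r\times N_t}\to\mathbb C^{d_k'\times d_i''},\qquad E_z(G)=U_k'^{\mathsf T}GV_i'.$$

We claim that for every subspace $\mathcal K$ of codimension at most $D$,

$$\operatorname{codim}E_z(\mathcal K)\le2D/r^2 \tag{15}$$

on a dense open subset of $\mathcal Z'$.

**Step 1: A second-order condition.** Take $z$ in the dense open set on which $\dim E_z(\mathcal K)$ is maximal, and put $\mathcal I=E_z(\mathcal K)$. With the filters evaluated at this $z$, let

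$$\mathcal H_0=\{G:\ U_k'^{\mathsf T}G=0,\ GV_i'=0\}.$$

Let $z(s)$ be an analytic curve in $\mathcal Z'$ through $z$ with tangent $\zeta$. For $G\in\mathcal K\cap\mathcal H_0$,

$$E_{z(s)}(G)=s^2\,\dot U_k'(\zeta)^{\mathsf T}G\,\dot V_i'(\zeta)+O(s^3).$$

The spaces $E_{z(s)}(\mathcal K)$ have constant dimension near $s=0$, so they converge to $\mathcal I$. The coefficient of $s^2$ therefore lies in $\mathcal I$. By polarization,

$$\dot U_k'(\zeta)^{\mathsf T}G\,\dot V_i'(\zeta')+\dot U_k'(\zeta')^{\mathsf T}G\,\dot V_i'(\zeta)\in\mathcal I \tag{16}$$

for all tangent vectors $\zeta,\zeta'$ and all $G\in\mathcal K\cap\mathcal H_0$.

**Step 2: Independent directions.** We choose $\zeta_1,\dots,\zeta_r$ so that the columns of

$$U_k',\ \dot U_k'(\zeta_1),\ \dots,\ \dot U_k'(\zeta_r)$$

are linearly independent, and likewise for $V_i'$.

This can be done one vector at a time. The columns already chosen span a space $S$ of dimension at most $rd\le\Delta-d$. For fixed $w\ne0$, Lemma 2(c) shows that the condition $\dot U_k'(\zeta)w\in S$ has codimension at least $d$. The direction of $w$ has at most $d-1$ parameters. So the bad vectors $\zeta$ lie in a proper subvariety. The same is true on the transmit side.

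**Step 3: Counting.** By this independence, the $r^2$ matrices $\dot U_k'(\zeta_l)^{\mathsf T}G\,\dot V_i'(\zeta_{l'})$ can be prescribed arbitrarily by a choice of $G\in\mathcal H_0$. The expressions (16) for $l\le l'$ therefore define a surjection

$$\mathcal H_0\longrightarrow\big(\mathbb C^{d_k'\times d_i''}/\mathcal I\big)^{r(r+1)/2}.$$

It vanishes on $\mathcal K\cap\mathcal H_0$, which has codimension at most $D$ in $\mathcal H_0$. This proves (15).

Now choose $z^1,\dots,z^j$ successively. For each link, let $\mathcal K$ be the common kernel of the maps $E_z$ at the points already chosen. Its codimension is at most $jd^2$.

Since $\mathcal Z'$ is irreducible, the next point can satisfy (15) for all links at once. Different links involve different blocks of the channel. So each new point increases the total rank by at least

$$\sum_{k,i}\Big(d_k'd_i''-\frac{2jd^2}{r^2}\Big)=\alpha\beta-\frac{2jn^2}{r^2}.\qquad∎$$
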